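# Moments from Noisy Input-Output Data: Uniform Bounds on the Unit Circle and a Sharp Record Length for the Static Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a linear system can be computed by solving a Sylvester equation from input-output samples. The noise bound that Mao, Williams, Mylvaganam and Scarciotti give for this computation can be exponential in the system order, and it need not vanish as the record grows. We give a convex estimator with a uniform bound. For an interpolation point $z_0$ on the unit circle, let $\bar\tau$ be a known upper bound on $\sum_i(1+|p_i|)/|z_0-p_i|$, where the $p_i$ are the poles. Suppose that the input excites $z_0$ over a window exceeding $2\bar\tau$ by a fixed proportion, and that the noise path has finite gain on the circle. Then the error in the $0$-moment is at most a constant times the product of the noise level, the noise gain and a computable input factor. The constant does not depend on the order, stability, gain or initial state of the system. Higher moments obey similar bounds. For the static gain of scalar systems under output noise, the bound is minimax optimal up to constants for step inputs and long random binary inputs. In that setting the record length $2\bar\tau$ is a sharp threshold: at any fixed fraction of it, the worst-case noise amplification of every estimator is exponential in the order. The same threshold governs low-gain set-point regulation of stable scalar plants under bounded output noise.

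**Index Terms.** Data-driven control, model order reduction, moment matching, minimax estimation, output regulation.

## I. Introduction

Reduced-order models and regulators can often be built from a few values of the transfer function and of its derivatives. These values, the *moments*, are encoded in the solution of a Sylvester equation. Mao, Williams, Mylvaganam and Scarciotti [1] solve this equation directly from data. Their Theorem 6 gives a moment matching model from exact input-output samples of a minimal scalar system of known order. Their Theorem 7 bounds the mismatch caused by noise.

That bound contains the inverse of a singular value of an unknown matrix, and it does not reflect any averaging of the noise. For a stable system of order $n$ and unit gain it can remain of order at least $2^n$ times the noise level, however long the record is (Section III-F). In this article we remove both defects and determine how long a record must be. We first review the related literature.

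*Model Order Reduction:* The Sylvester approach to moment matching is developed in [2], and [3] estimates moments from steady-state data. For exact data, [4] characterises when the moments are determined. The work [5] improves the conditioning of this method, removes the need to know the order, and provides an error indicator. Frequency responses are computed from non-steady-state data also in [6], [7]. Finite-sample bounds are available for the frequency response of stable systems [8] and, through truncated non-causal impulse responses, for possibly unstable systems in closed loop [9]. Variance formulas that are asymptotic in the record length appear in [10]. To our knowledge, these works give neither a moment bound that is uniform in the gain, stability margin and initial state, nor the critical record length.

Our tools have several precedents. The second stage of our estimator is a norm-constrained form of the APES filter [11]. Comparing a fitted filter with an unknown filter of small norm is the method of Juditsky and Nemirovski [12]. Ostrovskii [13] builds such filters from a Christoffel function, using its mean over the circle, whereas we need a bound at one prescribed point. Polynomials with prescribed zeros and small uniform norm are studied in [14]. Our threshold is analogous to Moitra's threshold for super-resolution [15], and we borrow from there the splitting of one small signal into two indistinguishable ones. Here, however, the poles need not be mutually separated or lie on the circle.

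*Output Regulation:* Theorem 12 of [1] designs a regulator from input-state data, and [16] treats noisy state data. The article [17] uses input-output data corrupted only by the exogenous signal, for plants whose order equals the number of outputs times the observability index. For stable plants, low-gain tuning regulators need only moments [18], [19]. We combine these regulators with our estimator, and we remove the exogenous signal from the data as in [20], [1].

**Contributions.**

(I) We bound the mismatch of moments of any order at points of the unit circle (Theorem 5). The system may be multivariable, non-minimal or unstable. The estimator needs only an upper bound on one index $\tau$, and it does not use the noise level.

(II) We prove that, with $\ell$ taps, one can pass a given frequency and annihilate all free responses by a filter of norm $O(\ell^{-1/2})$, as soon as $\tau/\ell$ is bounded away from $1$ (Lemma 3). This is the main technical result.

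(III) For the static gain of scalar systems under output noise, we prove matching lower bounds and locate the critical record length (Theorem 7).

(IV) For stable plants and harmonic exosystems, we obtain exact regulators, up to one scalar tuning gain, from noisy input-error data (Theorem 8). For scalar set-point regulation the critical record length is the same (Theorem 9).

**Organisation.** Section II describes the data and recalls the result of [1]. Sections III and IV treat reduction and regulation, and Section V concludes. Two auxiliary proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda(A)$ the spectrum of $A$. The superscripts $\top$, $*$ and $\dagger$ denote transpose, adjoint and pseudoinverse. $\mathcal P_N$ is the space of complex polynomials of degree less than $N$. A polynomial is identified with its coefficient vector, whose norm is the $L^2$ norm of the polynomial on the unit circle. The symbol $\ominus$ denotes an orthogonal complement. At the interpolation point $z_0$ we write $[f]_j:=f^{(j)}(z_0)/j!$.

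## II. Preliminaries

### A. Data and Noise

Consider the system of order $n$
$$x(k+1)=Ax(k)+Bu(k)+B_ww(k),\qquad y(k)=Cx(k)+Du(k)+D_ww(k). \tag{1}$$
The input $u(k)\in\mathbb R^m$ and the output $y(k)\in\mathbb R$ are recorded for $0\le k<T$. Several outputs are treated one at a time. The matrices, the initial state and the noise $w$ are unknown. The vector $w$ may collect process noise and measurement errors on both input and output, as in [1].

Let $Q(z):=\det(zI-A)$, and let $W$ and $W_w$ be the transfer functions from $u$ and from $w$ to $y$. The *noise gain* is
$$\Gamma:=\sup_{|z|=1}\|W_w(z)\|.$$
It is finite whenever $W_w$ has no pole on the unit circle. For output noise ($B_w=0$, $D_w=1$) we have $\Gamma=1$ for every $A$.

**Assumption 1.** The matrix $\mathcal N:=[w(0)\ \cdots\ w(T-1)]$ satisfies $\mathbb E[\mathcal N^*\mathcal N\mid u]\preceq\varepsilon^2I$.

This covers two common models.

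- *Bounded noise:* $\|\mathcal N\|\le\varepsilon$, with arbitrary dependence on the data.
- *White noise:* $w$ is independent of the recorded input, has zero mean, is uncorrelated in time, and $\mathbb E\|w(k)\|^2\le\varepsilon^2$.

### B. Moment Matching from Data

The $j$-moment at $z_0\notin\lambda(A)$ is $(-1)^j[W]_j$. Let $m=1$, let $S$ be a non-derogatory matrix whose eigenvalues are the interpolation points, let $(S,L)$ be observable, and let $\lambda(S)\cap\lambda(S-GL)=\emptyset$. By [2], the moments at $\lambda(S)$ of
$$\xi(k+1)=(S-GL)\xi(k)+Gu(k),\qquad \psi(k)=H\xi(k) \tag{2}$$
are in one-to-one linear correspondence with $H$.

In [1], $H$ is computed from any solution $\hat G$ of $\bar X_+\hat G=\bar X_-\hat GS$, $\bar U_-\hat G=L$. Here $\bar U_-$ holds the recorded inputs, and the columns of $\bar X_\pm$ stack $n$ past recorded outputs and inputs. For $S=L=1$, Theorem 7 of [1] bounds the mismatch by
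$$\frac{\|\hat G\|\,\|R_-\|}{\sigma_{\min}(\tilde A-I)}, \tag{3}$$
where $\tilde A$ is the state matrix of the stacked realisation and $R_-$ collects its equation errors.

## III. Model Order Reduction

### A. Problem Formulation

Any conjugate-symmetric set of estimates can be assigned as the moments of (2). For real systems this symmetry costs nothing: one conjugates the estimates at conjugate points and takes real parts at real points. The moment mismatch of the model then equals the estimation error.

We therefore fix $z_0\notin\lambda(A)$, a direction $b\in\mathbb C^m$ and an order $j\ge0$. With $\mu_i:=[Wb]_i$, the task is to estimate $\mu_j$.

**Definition 1.** Let $|z_0|=1$, and let $p_1,\dots,p_n$ be the eigenvalues of $A$, with multiplicity. The *transient index* at $z_0$ is
$$\tau=\tau(z_0):=\sum_{i=1}^n\frac{1+|p_i|}{|z_0-p_i|}.$$

By the triangle inequality, $n\le\tau\le n\,(1+2/\operatorname{dist}(z_0,\lambda(A)))$. Thus an unstable or undamped mode contributes little unless it is close to $z_0$.

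### B. Reduction under Noisy Input-Output Measurements

Choose an integer $\ell\ge1$ with $T':=T-2\ell+2\ge1$.

**Assumption 2.** There exists $g\in\mathbb C^{T'}$ such that
$$\sum_{t=0}^{T'-1}g_t\,u(k+t)=[z^k]_j\,b,\qquad 0\le k\le2\ell-2. \tag{4}$$

We take the solution of least norm and set $\kappa:=\|g\|$. This number is computed from the input alone. Assumption 2 holds for inputs that are persistently exciting of order $2\ell-1$. It also holds for poorer inputs: if $m=1$, $z_0=1$ and $j=0$, a step suffices.

Define $\tilde y(k):=\sum_tg_ty(k+t)$ and the square Hankel matrix $Y:=(\tilde y(i+k))_{0\le i,k<\ell}$. Let $v_i\in\mathbb C^\ell$ have entries $[z^k]_i$, so that $h^\top v_i=[h]_i$ for $h\in\mathcal P_\ell$. Let
$$\mathcal H_j:=\{h\in\mathcal P_\ell:\ [h]_0=1,\ [h]_1=\dots=[h]_j=0\}.$$
Given a radius $R$, consider the convex programme
$$\min\Big\{\Big\|Yh-\sum_{i=0}^jm_iv_{j-i}\Big\|:\ h\in\mathcal H_j,\ \|h\|\le R,\ m_0,\dots,m_j\in\mathbb C\Big\}. \tag{5}$$
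The estimate $\hat\mu_j$ is the value of $m_j$ at any minimiser.

**Lemma 1.** Let Assumptions 1 and 2 hold at any $z_0\in\mathbb C\setminus\lambda(A)$. Suppose that some $a\in\mathcal H_j$ is divisible by $Q$ and has $\|a\|\le R$. Then
$$\mathbb E\big[|\hat\mu_j-\mu_j|^2\mid u\big]^{1/2}\le2R\,\ell\,\|aW_w\|\,\kappa\,\varepsilon .$$
For bounded noise, $|\hat\mu_j-\mu_j|$ itself obeys this bound.

*Proof.* The rows $P:=aW$ and $P_w:=aW_w$ are polynomials of degree less than $\ell$. Express $y(k+i)$ through $x(k)$ and the subsequent inputs. Since $a(A)=0$, we obtain
$$\sum_ia_iy(k+i)=\sum_iP_iu(k+i)+\sum_iP_{w,i}w(k+i),\qquad0\le k\le T-\ell.$$
For $0\le k<\ell$, apply this identity at time $k+t$, multiply by $g_t$ and sum over $t$. By (4),
$$(Ya)_k=[z^kaWb]_j+r_k,\qquad r_k:=\sum_iP_{w,i}\tilde w(k+i),$$
where $\tilde w(k):=\sum_tg_tw(k+t)$. Because $a\in\mathcal H_j$, we have $[z^kaWb]_j=[z^kWb]_j$. Hence
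$$Ya=\sum_{i=0}^j\mu_iv_{j-i}+r .$$

So $(a,\mu_0,\dots,\mu_j)$ is feasible in (5), with cost $\|r\|$. If $\hat h$ is an optimal filter and $\rho$ is the optimal residual, then $\|\rho\|\le\|r\|$. Since $Y=Y^\top$ and $a,\hat h\in\mathcal H_j$,
$$a^\top\rho=\hat h^\top Ya-\hat\mu_j=\mu_j+\hat h^\top r-\hat\mu_j .$$
Therefore
$$|\hat\mu_j-\mu_j|\le(\|a\|+\|\hat h\|)\,\|r\|\le2R\|r\|. \tag{6}$$

Assumption 1 gives $\mathbb E[\|\tilde w(k)\|^2\mid u]\le\kappa^2\varepsilon^2$. Moreover, $|r_k|^2\le\|P_w\|^2\sum_{i<\ell}\|\tilde w(k+i)\|^2$. Thus $\mathbb E[\|r\|^2\mid u]\le\ell^2\|P_w\|^2\kappa^2\varepsilon^2$. For bounded noise these inequalities hold without expectations. ∎

**Remark 1.** If $\ell\ge n+j+1$, the Chinese remainder theorem gives a multiple of $Q$ in $\mathcal H_j$. For exact data one may then drop the norm constraint, and the first inequality in (6) gives $\hat\mu_j=\mu_j$. Thus, under Assumption 2, exact matching as in [1, Theorem 6] holds at every $z_0\notin\lambda(A)$, without minimality and with only an upper bound on $n$.

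### C. Filters that Annihilate the Transient

Lemma 1 calls for a multiple of $Q$ with small norm. Let $|z_0|=1$. The substitution $z\mapsto z_0z$ is an isometry of $\mathcal P_N$, so in this subsection we take $z_0=1$.

For a monic polynomial $q$, let $V_N$ be the space of multiples of $q$ in $\mathcal P_N$, and set
$$K_N(q):=\max\{|h(1)|^2:\ h\in V_N,\ \|h\|\le1\}.$$
This is the sum of $|h(1)|^2$ over any orthonormal basis of $V_N$. In particular $K_N(q)$ is nondecreasing in $N$, $K_0(q)=0$, and $K_N(1)=N$.

We first study the effect of one more zero $p\ne1$. Write $K_N=K_N(q)$, and use primes for the objects attached to $(z-p)q$. Define the nonnegative numbers
$$\alpha_N:=K_{N+1}-K_N,\qquad\alpha_N':=K'_{N+1}-K'_N,\qquad\delta_N:=K_N-K_N',$$
and let $\tau_p:=(1+|p|)/|1-p|\ge1$.

**Lemma 2.** For every $N\ge0$,
$$\delta_N\,\delta_{N+1}\le\tau_p^2\,\alpha_N\,\alpha'_N. \tag{7}$$

*Proof.* If $V_N=\{0\}$, then $\delta_N=0$. Otherwise, all the orthogonal complements below are one-dimensional. Take inner products linear in the first argument.

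Choose unit vectors $e\in V_N\ominus V_N'$ and $f\in V_{N+1}\ominus V'_{N+1}$ such that $c:=\langle e,f\rangle\ge0$. Put $s:=e(1)$ and $t:=f(1)$, so that $\delta_N=|s|^2$ and $\delta_{N+1}=|t|^2$. Since $(z-p)e\in V'_{N+1}$, we have $\langle ze,f\rangle=pc$.

Both $e$ and $f$ are orthogonal to $V'_N$. Hence
$$f-ce\in V_{N+1}\ominus V_N,\qquad e-cf\in V'_{N+1}\ominus V'_N,$$
and both vectors have squared norm $1-c^2$. Evaluating at $1$ gives
$$|t-cs|^2=(1-c^2)\alpha_N,\qquad|s-ct|^2=(1-c^2)\alpha'_N.$$

Likewise, $ze$ and $f$ are orthogonal to $zV_N'$, so
$$f-\bar pc\,ze\in V_{N+1}\ominus zV_N,\qquad ze-pc\,f\in V'_{N+1}\ominus zV'_N.$$
Multiplication by $z$ preserves inner products and values at $1$. Unit vectors in these two complements therefore also have squared moduli $\alpha_N$ and $\alpha_N'$ at $1$. Thus
$$|t-\bar pcs|^2=(1-|p|^2c^2)\alpha_N,\qquad|s-pct|^2=(1-|p|^2c^2)\alpha'_N.$$

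Direct expansion shows that
$$(s-pct)(\bar t-pc\bar s)-p(s-ct)(\bar t-c\bar s)=(1-p)(s\bar t-pc^2\bar st).$$
Taking moduli,
$$\begin{aligned}|1-p|\,(1-|p|c^2)\,|st|&\le\big[1-|p|^2c^2+|p|(1-c^2)\big]\sqrt{\alpha_N\alpha'_N}\\&=(1+|p|)(1-|p|c^2)\sqrt{\alpha_N\alpha'_N}.\end{aligned}$$
By Cauchy–Schwarz, $c\le1$ and $|p|c\le1$. Equality cannot hold in both, because $e$ and $ze$ are not proportional. So $1-|p|c^2>0$, and division gives (7). ∎

Inequality (7) bounds a cross-ratio of four numbers, so it is preserved by Möbius maps. This allows us to add up the effects of all the zeros.

**Lemma 3.** If $\ell>\tau$, then
$$K_\ell(Q)\ge\frac4{27}\Big(1-\frac\tau\ell\Big)^3\ell .$$

*Proof.* Fix $\beta>0$ and let $\varphi(x):=x/(x+\beta)$. Replace each $K_N$ and $K'_N$ by its image under $\varphi$, and mark the resulting differences with tildes. Since
$$\varphi(x)-\varphi(x')=\frac{\beta(x-x')}{(x+\beta)(x'+\beta)},$$
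both sides of (7) are multiplied by the same positive factor. Hence (7) holds with tildes.

Using $\tilde\delta_{N+1}-\tilde\delta_N=\tilde\alpha_N-\tilde\alpha'_N$ and $\tau_p\ge1$, we get
$$(\tilde\delta_N+\tilde\delta_{N+1})^2=(\tilde\alpha_N-\tilde\alpha_N')^2+4\tilde\delta_N\tilde\delta_{N+1}\le\tau_p^2(\tilde\alpha_N+\tilde\alpha'_N)^2 .$$
Take square roots and sum over $N\ge0$. We have $\tilde\delta_0=0$, and each of $\sum_N\tilde\alpha_N$ and $\sum_N\tilde\alpha_N'$ is at most $1$. Thus $\sum_N\tilde\delta_N\le\tau_p$.

Now start from $q=1$, insert the zeros of $Q$ one at a time, and add the resulting inequalities:
$$\sum_{N\ge0}\Big(\frac\beta{\beta+K_N(Q)}-\frac\beta{\beta+N}\Big)\le\tau .$$
Every term is nonnegative, so we may keep only $1\le N\le\ell$. There $K_N(Q)\le K_\ell(Q)$ and $\beta/(\beta+N)\le\frac12\sqrt{\beta/N}$. It follows that
$$\frac{\ell\beta}{\beta+K_\ell(Q)}\le\tau+\sqrt{\beta\ell}.$$
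Let $s:=1-\tau/\ell$ and choose $\beta=4s^2\ell/9$. Then $\beta/(\beta+K_\ell(Q))\le1-s/3$, whence $K_\ell(Q)\ge\beta s/3=4s^3\ell/27$. ∎

For $0<\theta<1$, define
$$c_0(\theta):=\frac{27}{4(1-\theta)^3},\qquad c_j(\theta):=\frac{216\,(59j)^{2j}}{(1-\theta)^{5j+3}}\quad(j\ge1).$$
We have not tried to optimise these constants.

**Lemma 4.** If $\tau+j\le\theta\ell$, then some multiple $a\in\mathcal H_j$ of $Q$ satisfies $\|a\|^2\le c_j(\theta)/\ell$.

*Proof.* For $j=0$ the least possible value of $\|a\|^2$ is $1/K_\ell(Q)$, and Lemma 3 applies. The case $j\ge1$ is in Appendix A. ∎

### D. Moment Mismatch under Noise

We can now state the main result.

**Theorem 5.** Consider system (1) with $\Gamma<\infty$, and a point $z_0\notin\lambda(A)$ with $|z_0|=1$. Let $0<\theta<1$ and $\tau(z_0)+j\le\theta\ell$. Suppose that Assumptions 1 and 2 hold. Then (5) with $R^2=c_j(\theta)/\ell$ is feasible, and for every initial state
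$$\mathbb E\big[|\hat\mu_j-\mu_j|^2\mid u\big]^{1/2}\le2\,c_j(\theta)\,\Gamma\,\kappa\,\varepsilon. \tag{8}$$
For bounded noise, $|\hat\mu_j-\mu_j|$ itself obeys this bound. For $m=1$, the same bound holds for the corresponding moment mismatch of the model (2) built from these estimates.

*Proof.* Take $a$ from Lemma 4. By Parseval's identity, $\|aW_w\|\le\Gamma\|a\|\le\Gamma R$. Lemma 1 then gives the bound $2R^2\ell\,\Gamma\kappa\varepsilon$, which is (8). The last claim follows from Section III-A. ∎

**Remark 2.** Let $j=0$, $m=1$ and $b=1$, and consider a finite impulse response filter with $2\ell-1$ taps under white output noise of variance $\varepsilon^2$. Up to a phase, (4) says that $g$, applied to the last $T'$ outputs, estimates the moment of this filter without bias. So $\kappa\varepsilon$ is the error of the best such linear estimate. Theorem 5 attains this accuracy, within a constant, for every system with $\tau\le\theta\ell$ under the same noise.

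**Remark 3.** Assumption 2 concerns a longer window than the rank condition of [1], and it does not follow from that condition. Theorem 7 shows that the longer record is unavoidable in general. If $|z_0|\ne1$ or $\Gamma=\infty$, Lemma 1 still applies, but we claim no uniform constant.

**Algorithm 1** (Reduction from noisy data).

1. For each interpolation point and moment order $j$, choose $\theta$ and $\ell\ge(\bar\tau+j)/\theta$, where $\bar\tau\ge\tau(z_0)$.
2. Compute the least-norm solution of (4) and form $Y$.
3. Solve (5) with $R^2=c_j(\theta)/\ell$.
4. Select $H$ in (2) so that its moments are the values $(-1)^j\hat\mu_j$.

### E. Optimality and the Critical Record Length

We now consider the static gain $W(1)$. For $\bar\tau\ge n\ge1$, let $\mathcal C(n,\bar\tau)$ be the class of real, scalar, strictly proper systems with output noise only, order at most $n$, and $\tau(1)\le\bar\tau$.

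Fix one of two noise models: bounded noise, or independent Gaussian noise of variance $\varepsilon^2$. For an input $u$ of length $T$, let $\mathcal E(u)$ be the minimax root-mean-square error for $W(1)$. The infimum is over all estimators. The supremum is over $\mathcal C(n,\bar\tau)$, the initial states and, in the bounded model, the noise.

The following lemma is proved in Appendix B.

**Lemma 6.** Let $0<\gamma<1$ and $T\le2(1-\gamma)\bar\tau$. There are stable systems $W_\pm\in\mathcal C(n,\bar\tau)$ with $W_\pm(1)=\pm1$ such that, for every input, their noise-free responses from rest on $0\le k<T$ satisfy
$$\|y_+-y_-\|\le6\,e^{-\gamma^2n/4}\,\|u\|.$$

**Theorem 7.** Let $0<\gamma<1$. In either noise model the following statements hold.

(i) Every input with $\|u\|^2\le T$ has $\mathcal E(u)\ge\varepsilon/(3\sqrt T)$. If $T\ge2(1+\gamma)\bar\tau$, the step $u\equiv1$ has
$$\mathcal E(u)\le729\,\gamma^{-7/2}\,\frac{\varepsilon}{\sqrt T}.$$

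(ii) If $T\le2(1-\gamma)\bar\tau$, every input with $\|u\|^2\le T$ has
$$\mathcal E(u)\ge\frac{e^{\gamma^2n/4}}9\,\frac{\varepsilon}{\sqrt T}.$$

(iii) Let the $u(k)$ be independent uniform signs, let $0<\delta<1$, and let $T\ge400\bar\tau^2/\delta$. With probability at least $1-\delta$,
$$\frac{\sqrt\delta}5\,\varepsilon\sqrt{\frac{\bar\tau}T}\le\mathcal E(u)\le500\,\varepsilon\sqrt{\frac{\bar\tau}T}.$$

The estimator (5) achieves both upper bounds.

*Proof.* The lower bounds use the standard two-point argument. Suppose that two systems of the class have static gains $\pm s$ and noise-free outputs at distance at most $2\varepsilon$. Then $\mathcal E(u)\ge s/3$. Indeed, under bounded noise both systems explain the midpoint of their outputs, so the error is at least $s$. Under Gaussian noise, every test between them errs under one hypothesis with probability at least $\Phi(-1)>1/9$, where $\Phi$ is the normal distribution function. Apply this to the sign of the estimate.

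(i) For the lower bound, use $\pm s/z$ with $s=\varepsilon/\sqrt T$. For the upper bound, take
$$\ell=\lceil(1+\gamma/2)\bar\tau\rceil,\qquad\theta=(1+\gamma/2)^{-1}. \tag{9}$$
Then $1-\theta\ge\gamma/3$ and $T'>T-(2+\gamma)\bar\tau\ge\gamma T/4$. The vector $g_t=1/T'$ solves (4), so $\kappa\le2/\sqrt{\gamma T}$. Substitute in (8).

(ii) Scale the systems of Lemma 6 by $s=e^{\gamma^2n/4}\varepsilon/(3\sqrt T)$.

(iii) Take $\ell=\lceil2\bar\tau\rceil$ and $\theta=1/2$. Then $\Lambda:=2\ell-1\le5\bar\tau$ and $T'\ge T/2$. Let $\mathcal U$ be the $\Lambda\times T'$ Hankel matrix in (4). The diagonal of $\mathcal U\mathcal U^\top/T'$ equals $1$, and each other entry has mean zero and variance $1/T'$. By Markov's inequality, $\|\mathcal U\mathcal U^\top/T'-I\|_F\le1/2$ except with probability at most $4\Lambda^2/T'\le\delta/2$. On this event $\kappa^2\le2\Lambda/T'\le20\bar\tau/T$. Since $2c_0(1/2)=108$, (8) gives the upper bound.

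For the lower bound, choose $p\in[0,1)$ with $\tau_p=\bar\tau/n$. The Laguerre functions
$$L_i(z)=\frac{\sqrt{1-p^2}}{z-p}\Big(\frac{1-pz}{z-p}\Big)^i$$
are orthonormal in $H_2$, and $L_i(1)=\sqrt{\tau_p}$. Hence $\Delta:=\sqrt{\tau_p}\sum_{i=0}^{n-1}L_i$ belongs to $\mathcal C(n,\bar\tau)$, and $\Delta(1)=\|\Delta\|_{H_2}^2=\bar\tau$. Its response from rest has expected energy at most $T\bar\tau$. With probability at least $1-\delta/2$, this energy is at most $2T\bar\tau/\delta$. Now apply the two-point argument to $\pm\varepsilon\sqrt{\delta/(2T\bar\tau)}\,\Delta$. ∎

### F. Example

Let $W(z)=(2z-1)^{-n}$ and $z_0=1$. This system is stable, its $H_\infty$ norm is $1$, and $\tau=3n$. Apply random signs at the input and independent Gaussian noise of variance $\varepsilon^2$ at the output.

Consider the three factors of (3). The constraint $\bar U_-\hat G=1$ forces $\|\hat G\|\ge T^{-1/2}$. The only nonzero row of $R_-$ is, up to sign, the noise filtered by $Q$. Hence $\|R_-\|^2/T\to\varepsilon^2\|Q\|^2\ge\varepsilon^2$ almost surely. Finally, $\tilde A-I$ maps the vector with $n$ unit outputs and $n$ zero inputs to a vector of norm $|Q(1)|=2^{-n}$. Hence $\sigma_{\min}(\tilde A-I)\le2^{-n}/\sqrt n$.

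For every choice of $\hat G$, the lower limit of (3) as $T\to\infty$ is therefore at least $2^n\sqrt n\,\varepsilon$. By Theorem 7(iii), the error of (5) is $O(\varepsilon\sqrt{n/T})$, with probability tending to one over the input.

## IV. Output Regulation

### A. Problem Formulation

Consider the real system
$$\begin{aligned}\omega(k+1)&=S\omega(k),\\x(k+1)&=Ax(k)+Bu(k)+E\omega(k)+B_ww(k),\\e(k)&=Cx(k)+Du(k)+F\omega(k)+D_ww(k),\end{aligned}$$
with $e(k)\in\mathbb R^{n_e}$. Only $u$ and $e$ are recorded, and $W$ and $\Gamma$ now refer to the output $e$. A *regulator* is a linear time-invariant error feedback such that, for $w=0$, the closed loop is exponentially stable when $\omega=0$, and $e(k)\to0$ from all initial conditions.

**Assumption 3.** The matrix $A$ is Schur. The matrix $S$ is diagonalisable, and its distinct eigenvalues $z_1,\dots,z_\nu$ are known and lie on the unit circle. Each $W(z_i)$ has full row rank, with smallest singular value at least $\sigma_*>0$.

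Unlike [1, Theorem 12], we thus assume a stable or already stabilised plant. In exchange, we allow noise and need neither the state nor the exact order.

### B. Error-Feedback Regulation from Noisy Data

For each $z_i$ and each coordinate vector $b$, solve (4) with $j=0$ together with
$$\sum_tg_tz_l^t=0,\qquad l=1,\dots,\nu. \tag{10}$$
Let $\kappa$ be the largest norm among the least-norm solutions. Apply (5) to each output to obtain estimates $\hat W_i$ of $W(z_i)$, made conjugate-symmetric as in Section III-A. The tuning regulator [18] built from them is
$$\xi_i(k+1)=z_i\xi_i(k)+e(k),\qquad u(k)=-\varsigma\sum_{i=1}^\nu z_i\hat W_i^\dagger\xi_i(k). \tag{11}$$
It has a real realisation, by conjugate symmetry. We say that the design *succeeds* if (11) is a regulator for all sufficiently small $\varsigma>0$. The admissible range of $\varsigma$ depends on the plant, and we do not estimate it.

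**Theorem 8.** Let Assumptions 1 and 3 hold, and let the systems (4), (10) be solvable. Let $\max_i\tau(z_i)\le\theta\ell$ with $0<\theta<1$, and take $R^2=c_0(\theta)/\ell$. Given the input, the design fails with probability at most
$$\pi_0:=16\,\nu\,m\,n_e\big(c_0(\theta)\,\Gamma\kappa\varepsilon/\sigma_*\big)^2 .$$
For bounded noise, it succeeds whenever $\pi_0<1$.

*Proof.* By (10), $\sum_tg_t\omega(k+t)=0$ for all $k$. So $\omega$ disappears from the filtered identity in the proof of Lemma 1, and (8) holds for each entry of each $\hat W_i$. By Markov's inequality,
$$\sum_i\|\hat W_i-W(z_i)\|_F^2<\sigma_*^2/4$$
except with probability at most $\pi_0$. For bounded noise this inequality always holds if $\pi_0<1$. It implies that $\hat W_i$ has full row rank and $\|\hat W_i^\dagger\|<2/\sigma_*$. Hence $\|W(z_i)\hat W_i^\dagger-I\|<1$, and the eigenvalues of $W(z_i)\hat W_i^\dagger$ have positive real parts.

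The rest is the classical low-gain argument. We use the following fact [21, Ch. II]. Let $z$ be a semisimple eigenvalue of $M_0$, with left and right eigenbases $\mathsf L$ and $\mathsf R$ such that $\mathsf L\mathsf R=I$. Then the eigenvalues of $M_0+\varsigma M_1$ near $z$ are $z+\varsigma\chi+o(\varsigma)$, with $\chi\in\lambda(\mathsf LM_1\mathsf R)$.

At $\varsigma=0$ the closed-loop spectrum consists of $\lambda(A)$ and the semisimple eigenvalues $z_i$. For $z_i$, the matrix $\mathsf R$ is the inclusion of the coordinates $\xi_i$, and $\mathsf L$ is the map $(x,\xi)\mapsto C(z_iI-A)^{-1}x+\xi_i$. Thus $\mathsf LM_1\mathsf R=-z_iW(z_i)\hat W_i^\dagger$. For small $\varsigma>0$ all eigenvalues therefore lie in the open unit disc.

Finally, the steady-state response to a mode $z_i^k$ of $\omega$ is proportional to $z_i^k$. The equation for $\xi_i$ then forces its error component to vanish. ∎

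**Theorem 9.** Let $S=1$ and $0<\gamma<1$. Consider the stable plants of $\mathcal C(n,\bar\tau)$ with $|W(1)|\ge1$ and arbitrary $E$, $F$, under bounded noise.

(i) Let $T\ge\max\{2(1+\gamma)\bar\tau,\,8/\gamma\}$ and $\varepsilon\le\gamma^{9/2}\sqrt T/24000$. With the input $u(k)=k/T$ and the parameters (9), the design succeeds for every such plant.

(ii) Let $T\le2(1-\gamma)\bar\tau$ and $\varepsilon\ge3e^{-\gamma^2n/4}\sqrt T$. For every input with $\|u\|^2\le T$, some record is consistent with two such plants that have no common regulator.

*Proof.* (i) As before, $T'>\gamma T/4\ge2$. With $\bar t:=(T'-1)/2$, the vector
$$g_t=\frac{T\,(t-\bar t)}{\sum_{s=0}^{T'-1}(s-\bar t)^2}$$
solves (4) and (10). Hence
$$\kappa^2\le\frac{12T^2}{T'(T'^2-1)}\le\frac{16T^2}{T'^3}\le\frac{1024}{\gamma^3T}.$$
Since $c_0(\theta)\le729/(4\gamma^3)$, we get $\sqrt{\pi_0}\le23328\,\gamma^{-9/2}\varepsilon/\sqrt T<1$.

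(ii) Take $W_\pm$ from Lemma 6, with $E=0$ and $F=1$, and zero initial conditions in the experiment. Both plants explain the record $(y_++y_-)/2$.

Suppose that a controller stabilises both. Let $d_c$ be its characteristic polynomial and $n_c/d_c$ its transfer function. The closed-loop characteristic polynomials are $Q_\pm(d_c-W_\pm n_c)$. Like $Q_\pm$, they are real, monic and Schur, hence positive at $1$. Thus $d_c(1)\mp n_c(1)>0$, and so $d_c(1)>0$. For constant $\omega\ne0$ the steady-state errors are $d_c(1)\omega/(d_c(1)\mp n_c(1))\neq0$. The controller is therefore not a regulator. ∎

## V. Conclusion

On the unit circle, moments can be estimated from noisy input-output data with an error bound that involves the system only through its noise gain and its transient index. For the static gain of scalar systems under output noise, twice the bound on this index is the critical record length, and a convex programme attains it. The same length is critical for low-gain set-point regulation of stable scalar plants.

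We have not determined the best constants in (8), nor the sharp threshold for real systems at non-real interpolation points. Regulation of plants that are not already stabilised is also outside the present results.

## Appendix

### A. Proof of Lemma 4 for Higher Moments

Let $z_0=1$ and $j\ge1$. Set $d:=\lceil(1-\theta)\ell/(2j)\rceil$ and $\ell_0:=\ell-jd$. From $\tau+j\le\theta\ell$ we get $\ell_0-\tau\ge(1-\theta)\ell/2$. Lemma 3 gives
$$K_{\ell_0}(Q)\ge\frac{4(\ell_0-\tau)^3}{27\ell_0^2}\ge\frac{(1-\theta)^3\ell}{54}.$$
Put $\alpha:=\sqrt{54/(1-\theta)^3}$. There is then a multiple $f\in\mathcal P_{\ell_0}$ of $Q$ with $f(1)=1$ and $\|f\|^2\le\alpha^2/\ell$. In particular, $\sum_k|f_k|\le\alpha$.

Near $z=1$, use the coordinate $\xi=z^d-1$, so that $f=\sum_kf_k(1+\xi)^{k/d}$. Here $0\le k/d\le J:=2j/(1-\theta)$, and therefore $\big|\binom{k/d}i\big|\le J^i$. For $i\ge1$, the coefficient of $\xi^i$ in $f$ thus has modulus at most $(\alpha J)^i$.

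Write $1/f=\sum_it_i\xi^i$. Then $t_0=1$ and $|t_i|\le\sum_{s=1}^i(\alpha J)^s|t_{i-s}|$. By induction, $|t_i|\le(2\alpha J)^i$. Define
$$a(z):=f(z)\sum_{i=0}^jt_i(z^d-1)^i .$$
This polynomial has degree less than $\ell$, is divisible by $Q$, and equals $1+O((z-1)^{j+1})$. On the unit circle the sum has modulus at most $2(4\alpha J)^j$. Hence
$$\ell\|a\|^2\le4\alpha^2(4\alpha J)^{2j}=\frac{216\,(3456j^2)^j}{(1-\theta)^{5j+3}}\le c_j(\theta).\qquad∎$$

### B. Proof of Lemma 6

If $\gamma n<2$, take $W_\pm=\pm1/z$; the claim holds because $6e^{-1/2}>2$. Assume from now on that $\gamma n\ge2$.

Choose $p\in[0,1)$ with $\tau_p=\bar\tau/n$. Let $N:=2n-2$ and $M:=\lfloor\gamma n\rfloor$, so that $0<M<N$. With $\zeta=1/z$, define
$$\mathcal B(\zeta):=\frac{\zeta-p}{1-p\zeta},\qquad\Delta:=\zeta\,\mathcal B^{N-M}\Big(\frac{1+\mathcal B}2\Big)^M .$$
The system $\Delta$ is stable and has static gain $1$. We show that it barely responds before time $T$.

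Let $\varrho:=\sqrt{1-M/N}$, and let $r\in(0,1)$ solve $\mathcal B(r)=\varrho$. Writing $r=e^{-\sigma}$, we have
$$\frac{1-\varrho}{1+\varrho}=\tau_p\tanh\frac\sigma2\ge\tanh\frac{\tau_p\sigma}2 ,$$
so $\varrho\le r^{\tau_p}$.

The map $\mathcal B$ sends the disc $|\zeta|\le r$ onto the disc with diameter $[\mathcal B(-r),\varrho]$. The latter lies in the disc with diameter $[-1,\varrho]$. Hence, for $|\zeta|\le r$, we can write $1+\mathcal B=(1+\varrho)\xi$ with $s:=|\xi|^2\le\operatorname{Re}\xi$ and $s\le1$. It follows that
$$|\mathcal B|^2\le1-(1-\varrho^2)s,\qquad|\Delta|^2\le(1-sM/N)^{N-M}s^M .$$
The last expression is increasing on $[0,1]$. Therefore $|\Delta|\le\varrho^{N-M}$ for $|\zeta|\le r$.

Let $y$ be the response of $\Delta$ from rest to $u$, extended by zero. Parseval's identity on $|\zeta|=r$ gives
$$\sum_{k<T}|y(k)|^2\le r^{-2T}\sum_{k\ge0}r^{2k}|y(k)|^2\le r^{-2T}\varrho^{2(N-M)}\|u\|^2 .$$
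The gain of $\Delta$ on the first $T$ samples is thus at most $\varrho^{N-M-T/\tau_p}$. We have $N-M-T/\tau_p\ge\gamma n-2\ge0$ and $\varrho\le e^{-(\gamma n-1)/(4n)}$. So this gain is at most
$$e^{3/4}e^{-\gamma^2n/4}<3e^{-\gamma^2n/4}.$$

It remains to split $\Delta$ into two systems of order at most $n$. As a function of $z$, $\Delta$ is strictly proper with denominator $z(z-p)^N$. Replace $(z-p)^N$ by $\prod_{i=1}^N(z-p_i)$, with distinct nonzero $p_i\in(-1,p)$, and rescale so that the static gain remains $1$. If the $p_i$ are close enough to $p$, the gain on the first $T$ samples stays below $3e^{-\gamma^2n/4}$, by continuity.

Expand $2\Delta=\beta_0/z+\sum_{i=1}^N\beta_i/(z-p_i)$ and set
$$W_+:=\frac{\beta_0+\beta}z+\sum_{i=1}^{n-1}\frac{\beta_i}{z-p_i},\qquad W_-:=\frac\beta z-\sum_{i=n}^{N}\frac{\beta_i}{z-p_i},$$
where the real number $\beta$ is chosen so that $W_+(1)=1$. Then $W_+-W_-=2\Delta$, which gives $W_-(1)=-1$ and the required bound on $y_+-y_-$. Each system has at most $n$ poles, all in $(-1,p]$, and each such pole contributes at most $\tau_p$ to the index. Both systems are therefore stable and belong to $\mathcal C(n,\bar\tau)$. ∎
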